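# A LINEAR DESCRIPTION OF STABLE MATCHINGS AND COMPETITIVE EQUILIBRIA UNDER SIZE-MONOTONE SUBSTITUTES

Claude

*Autonomous unpublished manuscript*

The marriage model and the assignment game are each described by a linear program, but the two programs are different. This paper gives one system of linear inequalities that covers both, together with their many-to-many extensions under substitutability and the law of aggregate demand. With money, utilities need not be quasilinear and the market may be a trading network. Without money, the market is two-sided and choices are single-valued. The unknowns are the distributions of the terms of single contracts, each inequality involves one choice of one agent, and the solutions are exactly the marginals of lotteries over equilibria. With money the system is infinite. Without money it is finite and can be separated in polynomial time from choice oracles, and it gives an explicit description of the stable matching polytope of the Hatfield–Milgrom model. Feasibility follows from the minimax theorem, under a boundary condition when there is money. Finally, without money, neither assumption can be dropped if agents' individual lotteries are always to combine into a stable lottery.

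**1. Introduction.** The marriage model of Gale and Shapley (1962) and the assignment game of Shapley and Shubik (1972) satisfy nearly the same theorems, and Balinski and Gale (1990) pointed to the lack of a theory covering both. Roth, Rothblum and Vande Vate (1993), henceforth RRV, looked for that theory in linear programming. They started from the stable matching polytope of Vande Vate (1989) and Rothblum (1992), found that its points also supply dual solutions, and derived the main structural results by complementary slackness. Their two programs nevertheless remain distinct. Stability constrains payoffs in one and matchings in the other. They also had to take existence from Gale and Shapley.

Much broader common theories have since been built from lattices, fixed points and discrete convexity. See Kelso and Crawford (1982), Demange and Gale (1985), Fleiner (2003), Hatfield and Milgrom (2005), Fujishige and Tamura (2007), Fleiner et al. (2019) and Schlegel (2022). Two assumptions recur in this work: substitutability, and the law of aggregate demand, also called size monotonicity.

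The linear theory covers less. With money, linear programming duality treats quasilinear utilities (Bikhchandani and Mamer (1997)), and beyond that case equilibrium prices need not form a convex set. Without money, explicit inequalities are known for responsive colleges (Baïou and Balinski (2000)) and for strong stability with ties (Kunysz (2018)). For substitutable, size-monotone choice, the descriptions we know refer to the solved market. Fleiner (2003) uses blockers and antiblockers of the family of stable sets. Faenza and Zhang (2023) use the rotation poset, which they compute when one side is quota-filling; see also Karzanov (2025).

We show that the linear theory extends to the two general assumptions. The unknown attached to a contract is the joint distribution of its price and of whether it is signed. The constraints say that an agent does not, on average, buy more of the contracts that have become dearer. Theorem 8 states that the solutions are exactly the marginals of lotteries over equilibria. To our knowledge this is the first linear description for the Demange–Gale model, and for size-monotone Kelso–Crawford markets and trading networks without quasilinearity.

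For two-sided markets without money, the system has three variables per contract and two inequalities per menu (Theorem 13). When workers sign at most one contract, it can be written in the matching variables alone (Corollaries 15 and 16). The stability constraints of the marriage model and of the assignment game then appear as instances of one inequality. Section 7 derives existence from linear duality, and §8 proves a converse for markets without money.

Several ideas have earlier sources. The cancellation that drives the proofs extends Lemma 6 of RRV. Rounding by a common quantile is due to Teo and Sethuraman (1998). Our condition on demand is a form of the link between order preservation and $\ell_1$-nonexpansiveness (Crandall and Tartar (1980)), and nonexpansiveness was used for stable matchings by Feder (1992). Lemma 2 follows the approach of Hart and Schmeidler (1989) to correlated equilibrium; Daskalakis, Farina and Zhang (2026) use separable test functions in a similar way. Vohra (2012) gave a linear programming proof of existence for the marriage model.

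**2. Standard tools.** We use two standard results. First, a matrix with entries in $\{0,\pm1\}$ and at most one $+1$ and one $-1$ in each column is totally unimodular. The second is a case of Sion (1958).

THEOREM 1 (MINIMAX THEOREM). *Let $K$ be a compact metric space and $\mathcal G$ a convex set of continuous real functions on $K$. If $\max_K h\ge0$ for each $h\in\mathcal G$, then some probability measure $\pi$ on $K$ has $\int h\,d\pi\ge0$ for all $h\in\mathcal G$.*

The following consequence takes the place of a fixed point theorem.

LEMMA 2. *Let $Q=\prod_e[l_e,u_e]$ be a finite-dimensional box with $l_e<u_e$. Let $K$ be a compact metric space, let $t:K\to Q$ be continuous and onto, and let each $\zeta_e:K\to\mathbb R$ be continuous. There are a probability measure $\pi$ on $K$ and numbers $a_e,b_e\ge0$ such that, for every $e$ and every bounded Borel function $g$,*

$$\int g(t_e)\,\zeta_e\,d\pi=a_e\,g(u_e)-b_e\,g(l_e).$$

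PROOF. Let $\mathcal G$ consist of the functions $\sum_e g_e(t_e)\zeta_e$, where $g_e$ is continuous and $g_e(l_e)\le0\le g_e(u_e)$. Every $g_e$ has a zero and $t$ is onto, so each member of $\mathcal G$ vanishes somewhere. Take $\pi$ from Theorem 1. The signed measure $A\mapsto\int\mathbf 1[t_e\in A]\zeta_e\,d\pi$ annihilates every continuous function vanishing at $l_e$ and $u_e$. It is therefore supported on these two points. Functions vanishing at just one of them give the signs. □

**3. The market model.** There are finite sets $N$ of agents and $E$ of contracts. Each contract has a buyer and a different seller, and two agents may share several contracts. Let $E_i$ be the set of contracts of agent $i$. Put $\sigma_{ie}=1$ if $i$ is the buyer of $e$, and $\sigma_{ie}=-1$ if she is the seller. We identify sets with their incidence vectors. The *net purchases* of $i$ in $S\subseteq E_i$ are

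$$n_i(x,S)=\sum_{e\in S}\sigma_{ie}x_e .$$

We omit the subscript $i$ when the agent is fixed.

Each contract has a nonempty open set $P_e\subseteq\mathbb R$ of possible prices. At each $p\in P_i=\prod_{e\in E_i}P_e$, agent $i$ has a nonempty *demand set* $D_i(p)\subseteq\{0,1\}^{E_i}$. An *equilibrium* is a pair $(p,x)\in\prod_eP_e\times\{0,1\}^E$ with $x\in D_i(p)$ for all $i$. Here and below, restriction to $E_i$ is understood. We call an agent *regular* if she satisfies two conditions.

(C) Each $p\in P_i$ has a neighborhood on which $D_i(\cdot)\subseteq D_i(p)$.

(L) If $x\in D_i(p)$, $x'\in D_i(p')$ and $S=\{e:p_e>p'_e\}$, then $n_i(x,S)\le n_i(x',S)$.

Condition (C) says that demand has a closed graph. We will see that (L) combines substitutability with the law of aggregate demand.

Call a vector *generic* if its coordinates are nonzero and distinct. Two generic vectors are *similar* if their coordinates have the same signs and the same order.

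LEMMA 3. *Fix a regular agent, prices $q$, and a generic vector $w$. There are prices $t$ arbitrarily near $q$ such that $D(t)\subseteq D(q)$ and, for every $w'$ similar to $w$, each $d\in D(t)$ minimizes $\sum_e w'_e\sigma_ed_e$ over $D(q)$.*

PROOF. Let $S_1\subset S_2\subset\cdots$ be the nonempty sets $\{e:w_e\ge c\}$ with $c>0$. Let $T_1\subset T_2\subset\cdots$ be the nonempty sets $\{e:w_e\le c\}$ with $c<0$. Starting at $q$, raise the prices on $S_1$, then on $S_2\setminus S_1$, and so on. Then lower them on $T_1$, on $T_2\setminus T_1$, and so on. By (C), the steps can be taken so small that each demand set is contained in the preceding one.

When the raised set is $S_k$, (L) shows that every demanded bundle minimizes $n(\cdot,S_k)$ over $D(q)$. When the lowered set is $T_k$, every demanded bundle maximizes $n(\cdot,T_k)$. The bundles demanded at the end have all these properties. Finally, $w'$ is a nonnegative combination of the vectors $\mathbf 1_{S_k}$ and $-\mathbf 1_{T_k}$. □

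*Markets with money.* Here $P_e=\mathbb R$, and each agent maximizes a utility $U(x,p)$ over a nonempty family of feasible bundles. The utility is continuous in $p$. It is independent of $p_e$ when $x_e=0$, and strictly decreasing in $\sigma_ep_e$ when $x_e=1$. Substitutability and the laws of aggregate demand and supply take the following joint form, which allows for indifference (cf. Hatfield et al. (2019), Schlegel (2022)).

(M) Let $p$ arise from $p'$ by raising the price of one contract $e$. Each $x\in D(p)$ has a *companion* $x'\in D(p')$, and each $x'\in D(p')$ has a companion $x\in D(p)$, such that $\sigma_fx_f\ge\sigma_fx'_f$ for all $f\ne e$ and $n(x,E_i)\le n(x',E_i)$.

LEMMA 4. *In a market with money, an agent is regular if and only if she satisfies* (M).

PROOF. Continuity gives (C). Assume (M), and apply it one coordinate at a time. When the prices on a set are raised, every bundle demanded at either end has a companion at the other. At the higher prices, the net purchase of each contract outside the set is weakly larger and the total is weakly smaller. Hence net purchases in the set are weakly smaller.

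Now take $p,p',x,x',S$ as in (L), and let $m=p\wedge p'$. The passage from $m$ to $p'$ raises no price in $S$. So some $x''\in D(m)$ has $n(x'',S)\le n(x',S)$.

Consider the vectors $t$ with $m_e<t_e<p_e$ on $S$ and $t_e=m_e=p_e$ elsewhere. If two bundles differ at $e\in S$, their utility difference is strictly monotone in $t_e$. They therefore tie only on a closed, nowhere dense subset of these vectors. Choose $t$ so that all bundles $d\in D(t)$ agree on $S$. Taking companions of $x$ and of $x''$ at $t$ gives $n(x,S)\le n(d,S)\le n(x'',S)$. This proves (L).

Conversely, assume regularity, let $p,p'$ be as in (M), and let $x\in D(p)$. Some generic objective is minimized over $D(p)$ only at $x$. By Lemma 3 and (C), $x$ is the only demanded bundle throughout a neighborhood of some $t$ arbitrarily near $p$. Put $t'=t-(p-p')$ and choose $x'\in D(t')\subseteq D(p')$. Apply (L) to $t'$ and to $t$ with all prices raised slightly. This gives $n(x,E_i)\le n(x',E_i)$. Apply it to $t'$ and to $t$ with only the price of $f\ne e$ lowered slightly. This gives $\sigma_fx'_f\le\sigma_fx_f$. The other half of (M) is symmetric. □

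A large class of examples has

$$U(x,p)=\omega(z)-\sum_e z_e\,c_e(p_e),\qquad z_e=\sigma_ex_e,$$

where the $c_e$ are continuous and strictly increasing, and $\omega$ is M$^\natural$-concave. The latter means that whenever $z,z'$ are feasible and $z'_e>z_e$,

$$\omega(z)+\omega(z')\le\omega(z+\delta)+\omega(z'-\delta)$$

holds for $\delta=\mathbf 1_e$ or for some $\delta=\mathbf 1_e-\mathbf 1_f$ with $z'_f<z_f$. For a buyer this is the gross substitutes condition (Fujishige and Yang (2003)).

To check (M), let $z$ and $z'$ be demanded at $p$ and $p'$. If $z_e=z'_e$, both are demanded at both prices. Otherwise optimality gives $z'_e>z_e$. The displayed inequality then shows that $z'-\delta$ is demanded at $p$ and $z+\delta$ at $p'$, because total payments are unchanged. These are the required companions. The class includes every agent who may sign any one of her contracts or none. It thus includes the assignment game and the Demange–Gale model.

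*Markets without money.* Here every agent is only a buyer or only a seller, and has a choice function $C_i$ with $C_i(B)\subseteq B$ for each *menu* $B\subseteq E_i$. It is *substitutable* if $A\subseteq B$ implies $C_i(B)\cap A\subseteq C_i(A)$. It is *size monotone* if $A\subseteq B$ implies $|C_i(A)|\le|C_i(B)|$. Together these imply *consistency*: if $C_i(B)\subseteq A\subseteq B$, then $C_i(A)=C_i(B)$.

Prices now only record availability. Let $P_e=\mathbb R\setminus\{-1,1\}$. A buyer demands $C_i(\{e:p_e<1\})$, and a seller demands $C_i(\{e:p_e>-1\})$. We check in §5 that the equilibrium sets of contracts are the stable sets.

LEMMA 5. *An agent with a substitutable, size-monotone choice function is regular.*

PROOF. Demand is locally constant, so (C) holds. For a buyer, let $A$ and $B$ be her menus at $p$ and $p'$, and put $I=A\cap B$. Then $A\cap S\subseteq I$ and $B\setminus S\subseteq I$. Substitutability gives $C(A)\cap S\subseteq C(I)$ and $C(B)\setminus S\subseteq C(I)$. Since $|C(I)|\le|C(B)|$, we obtain $|C(A)\cap S|\le|C(B)\cap S|$, which is (L). For a seller, exchange the two menus. □

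**4. The linear system.** Equilibria cannot in general be described by linear inequalities in prices.

EXAMPLE 1. Two workers have utility equal to their wages $p_1,p_2$, and each of two firms hires at most one of them. The first firm values the two hires at $10-p_1$ and $11-2p_2$. The second values them at $11-2p_1$ and $10-p_2$. Both $(0,0)$ and $(3,2)$ are equilibrium wages. At their midpoint, both firms strictly prefer the second worker.

We therefore take distributions as unknowns. For each contract $e$, let $\rho_e$ be a Borel probability measure on pairs $(p,x)\in P_e\times\{0,1\}$. The system (LS) requires, for every agent $i$, every $t\in P_i$ and every $d\in D_i(t)$,

$$(1)\qquad\sum_{e\in E_i}\sigma_{ie}\int(x-d_e)\,\mathbf 1[p>t_e]\,d\rho_e\le0,$$

$$(2)\qquad\sum_{e\in E_i}\sigma_{ie}\int(x-d_e)\,\mathbf 1[p<t_e]\,d\rho_e\ge0.$$

These constraints are linear in $\rho$. They contain no information about correlation between contracts.

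Given $\rho$, put $F_e^-(t)=\rho_e(p<t)$ and $F_e^+(t)=\rho_e(p\le t)$. Let $\eta_e(t)\in[0,1]$ be a Borel version of the conditional probability that $x=1$ given $p=t$. For $0<\theta<1$ define

$$q_e(\theta)=\inf\{t:F_e^+(t)\ge\theta\},\qquad y_e(\theta)=\eta_e(q_e(\theta)).$$

Thus $q(\theta)$ sets every price at its $\theta$-quantile. The central step is that the fractional trades $y(\theta)$ are acceptable to everyone at these prices.

LEMMA 6. *If all agents satisfy* (C) *and $\rho$ solves* (LS), *then for almost every $\theta$ we have $y(\theta)\in\operatorname{conv}D_i(q(\theta))$ for all $i$.*

PROOF. Let $Y_e(s)=\int_0^sy_e$. For uniform $\theta$, the variable $q_e(\theta)$ has the price distribution of $\rho_e$. Hence

$$\int x\,\mathbf 1[p<t]\,d\rho_e=Y_e(F_e^-(t)),\qquad\int x\,\mathbf 1[p>t]\,d\rho_e=Y_e(1)-Y_e(F_e^+(t)).$$

Let $J_e$ be the union of the intervals $[F_e^-(a),F_e^+(a)]$ over the atoms $a$ of the price distribution. For almost every $\theta$ and every $e$, the function $q_e$ is continuous at $\theta$, its value lies in $P_e$, and one of the following holds.

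(i) $\theta$ is interior to one of these intervals.

(ii) $\theta\notin J_e$, $\theta$ is a density point of the complement of $J_e$, and $Y_e'(\theta)=y_e(\theta)$.

Fix such a $\theta$, and write $q=q(\theta)$ and $y=y(\theta)$. Define

$$g_e(t)=(1-\theta)F_e^-(t)+\theta F_e^+(t)-\theta,$$

$$\phi_e(s)=Y_e(s)-Y_e(\theta)-(s-\theta)y_e,$$

$$H_i=\sum_{e\in E_i}\sigma_{ie}\bigl(Y_e(\theta)-\theta Y_e(1)\bigr).$$

Each contract has one buyer and one seller, so

$$(3)\qquad\sum_iH_i=0.$$

Multiply (2) by $1-\theta$ and subtract $\theta$ times (1). This gives

$$\sum_{e\in E_i}\sigma_{ie}\Bigl[(1-\theta)Y_e(F_e^-(t_e))+\theta Y_e(F_e^+(t_e))-\theta Y_e(1)-d_e\,g_e(t_e)\Bigr]\ge0.$$

Substituting the definition of $\phi_e$, we find that for all $d\in D_i(t)$,

$$(4)\qquad H_i\ge\sum_{e\in E_i}g_e(t_e)\,\sigma_{ie}(d_e-y_e)-\sum_{e\in E_i}\max_\pm\bigl|\phi_e(F_e^\pm(t_e))\bigr|.$$

For small $\varepsilon>0$ we next choose nondegenerate intervals $[l_e,u_e]\subseteq P_e$, shrinking to $q_e$ as $\varepsilon\to0$, such that

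$$(5)\qquad g_e(l_e)\le-\varepsilon,\qquad g_e(u_e)\ge\varepsilon,\qquad\sup_{l_e\le t\le u_e}\bigl|\phi_e(F_e^\pm(t))\bigr|=o(\varepsilon).$$

In case (i), take an interval centered at $q_e$, of length at most $\varepsilon$, whose mass apart from the atom $q_e$ is at most $\varepsilon^2$. The first two conditions hold for small $\varepsilon$ because $F_e^-(q_e)<\theta<F_e^+(q_e)$. The third holds because $\phi_e$ is 1-Lipschitz and vanishes on $[F_e^-(q_e),F_e^+(q_e)]$.

In case (ii), choose $\theta_1\in(\theta-2\varepsilon,\theta-\varepsilon)$ and $\theta_2\in(\theta+\varepsilon,\theta+2\varepsilon)$ outside $J_e$. Put $l_e=q_e(\theta_1)$ and $u_e=q_e(\theta_2)$. Neither is an atom, so $F_e^\pm(l_e)=\theta_1$ and $F_e^\pm(u_e)=\theta_2$. This gives the first two conditions, and differentiability of $Y_e$ at $\theta$ gives the third.

Fix an agent $i$. Apply Lemma 2 to the graph of $D_i$ over $\prod_{e\in E_i}[l_e,u_e]$, which is compact by (C), with $\zeta_e=\sigma_{ie}(d_e-y_e)$. Let $\bar d=\int d\,d\pi$. Taking $g=1$ in that lemma gives $|\bar d_e-y_e|=|a_e-b_e|$. Taking $g=g_e$ gives

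$$\int g_e(t_e)\,\zeta_e\,d\pi\ge\varepsilon(a_e+b_e)\ge\varepsilon\,|\bar d_e-y_e|.$$

For small $\varepsilon$, (C) implies $\bar d\in\operatorname{conv}D_i(q)$. Integrating (4) therefore yields

$$H_i\ge\varepsilon\,\operatorname{dist}_1\bigl(y,\operatorname{conv}D_i(q)\bigr)-o(\varepsilon).$$

Sum over $i$, use (3), divide by $\varepsilon$, and let $\varepsilon\to0$. Every distance is zero. □

The next lemma plays the role of Birkhoff's Theorem.

LEMMA 7. *Let all agents be regular, and fix prices $q$. If $x$ is an extreme point of*

$$\Lambda(q)=\{y\in\mathbb R^E:\ y\in\operatorname{conv}D_i(q)\text{ for all }i\},$$

*then $(q,x)$ is an equilibrium.*

PROOF. Write $\operatorname{conv}D_i(q)$ in the signed coordinates $\sigma_{ie}x_e$. We claim that each of its edges is parallel to some $\mathbf 1_e$ or $\mathbf 1_e-\mathbf 1_f$. Otherwise the hyperplane orthogonal to the edge is none of the hyperplanes $w_e=0$ or $w_e=w_f$. Some generic $w$ is then minimized exactly on that edge. Small perturbations of $w$ are similar to $w$ and make either endpoint the unique minimizer, contrary to Lemma 3.

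The directions of any face are thus spanned by such vectors. Its affine hull is consequently given by equations that fix $n_i(\cdot,S)$ at integer values, for a family of disjoint sets $S\subseteq E_i$.

For each agent take the smallest face containing $x$. Since $x$ is extreme, it is the only solution of all the resulting equations. Each variable occurs at most once with coefficient $+1$ and at most once with coefficient $-1$. Total unimodularity makes $x$ integral, and an integral point of $\operatorname{conv}D_i(q)$ belongs to $D_i(q)$. □

THEOREM 8. *Let all agents be regular. Then $\rho$ solves* (LS) *if and only if there is a lottery over equilibria $(p,x)$ under which $(p_e,x_e)$ has distribution $\rho_e$ for every $e$. The lottery can be chosen with $p=q(\theta)$ for a single uniform variable $\theta$.*

PROOF. Let $(p,x)$ be an equilibrium and $d\in D_i(t)$. Condition (L), applied in both directions, gives (1) and (2) for the point masses at $(p_e,x_e)$. Integration gives them for lotteries.

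Conversely, let $\rho$ solve (LS), and draw $\theta$ uniformly. By Lemma 6, $y(\theta)\in\Lambda(q(\theta))$ almost surely. Draw an extreme point $x$ of this polytope with mean $y(\theta)$. This can be done measurably: only finitely many polytopes occur, each on a Borel set of $\theta$, and we may use barycentric coordinates in a fixed triangulation of each. By Lemma 7, $(q(\theta),x)$ is an equilibrium. Since $\Pr[x_e=1\mid\theta]=\eta_e(q_e(\theta))$, the pair $(q_e(\theta),x_e)$ has distribution $\rho_e$. □

A *local lottery* for agent $i$ is a distribution over pairs $(p,x)$ with $p\in P_i$ and $x\in D_i(p)$. Local lotteries are *compatible* if the two parties to each contract $e$ give $(p_e,x_e)$ the same distribution.

COROLLARY 9. *For regular agents, the contract distributions of any compatible local lotteries are those of a lottery over equilibria.*

PROOF. Integrating (L) over the local lottery of $i$ gives her constraints in (LS). □

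The system also has the self-duality found by RRV. Each equilibrium selects constraints whose sum vanishes identically, so each solution supplies multipliers through its lottery.

COROLLARY 10. *Let all agents be regular.*

(a) *If $(t,d)$ is an equilibrium, every solution of* (LS) *satisfies the constraints indexed by $(t,d)$ with equality.*

(b) *Equilibrium prices are closed under coordinatewise maximum and minimum.*

(c) *The families of price distributions of solutions of* (LS) *are closed under contractwise join and meet in the stochastic dominance order.*

PROOF. For (a), the left sides of (1) sum to zero over the agents, as do those of (2). For (b), apply Theorem 8 to an even lottery over two equilibria. Its quantile vectors are the minimum and maximum of the two price vectors. For (c), let two solutions have quantile curves $q$ and $q'$. By (b), $q(\theta)\vee q'(\theta)$ and $q(\theta)\wedge q'(\theta)$ are equilibrium prices almost surely. Attach to each the lexicographically first equilibrium set of contracts. □

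Part (b) is known in the standard models (see Schlegel (2022)). Parts (a) and (c) are the counterparts of Lemma 9 and Theorem 17 of RRV.

**5. The stable matching polytope.** Consider a market without money, and write $X_i=X\cap E_i$. A set $X\subseteq E$ is *stable* if $C_i(X_i)=X_i$ for all $i$, and no $e\notin X$ belongs to $C_i(X_i+e)$ for both of its parties. A *stable labeling* partitions $E$ into a set $X$ of *signed* contracts and sets $R_i\subseteq E_i$ of contracts *refused by* $i$, so that

$$(6)\qquad C_i(X_i\cup R_i)=X_i\quad\text{for all }i.$$

In this section all choice functions are substitutable and size monotone. The next lemma is standard (cf. Fleiner (2003)).

LEMMA 11. *A set is stable if and only if it is the signed set of a stable labeling.*

PROOF. Let $X$ be stable, and assign each $e\notin X$ to any party $i$ with $e\notin C_i(X_i+e)$. Substitutability gives $C_i(X_i\cup R_i)\subseteq X_i$, and size monotonicity gives equality. Conversely, (6) and consistency give $C_i(X_i)=X_i$, and $C_i(X_i+e)=X_i$ for $e\in R_i$. □

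A stable labeling becomes an equilibrium when signed contracts are priced at $0$, those refused by the buyer at $-2$, and those refused by the seller at $2$. Conversely, by consistency, an equilibrium gives a stable labeling: assign an unsigned contract to its buyer if its price is at most $0$, and to its seller otherwise.

Let $x_e$ be the probability that $e$ is signed, and $r_{ie}$ the probability that $i$ refuses it. Write $x(B)=\sum_{e\in B}x_e$, and similarly $r_i(B)$. Consider the constraints

$$(7)\qquad x_e+r_{ie}+r_{je}=1,\quad x_e,r_{ie},r_{je}\ge0\qquad\text{for each }e\text{ with parties }i,j,$$

$$(8)\qquad x(B)+r_i(C_i(B))\le|C_i(B)|\qquad\text{for each }i\text{ and }B\subseteq E_i,$$

$$(9)\qquad x(B)+r_i(C_i(B))\le x(E_i)\qquad\text{for each }i\text{ and }B\subseteq E_i.$$

For a buyer, (8) and (9) are (1) and (2) with $t=-\tfrac12$ on $B$ and $t=3$ elsewhere. For a seller, they come from the opposite prices.

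LEMMA 12. *If disjoint sets $X_i,R_i\subseteq E_i$ satisfy* (6) *for agent $i$, their incidence vectors satisfy her constraints* (8) *and* (9).

PROOF. Put $A=X_i\cup R_i$. By substitutability, the disjoint sets $X_i\cap B$ and $R_i\cap C_i(B)$ lie in $C_i(A\cap B)$. By size monotonicity, this set is no larger than $C_i(B)$ and no larger than $X_i$. □

In this finite setting the proof of Lemma 6 reduces to a short calculation. We give it in full because it also identifies the constraints that need to be checked.

THEOREM 13. *In a two-sided market with substitutable, size-monotone choice functions, the solution set of* (7)–(9) *is the convex hull of the stable labelings. Its projection on $x$ is the convex hull of the stable sets.*

PROOF. Lemma 12 gives one inclusion. Let $(x,r)$ be a solution. For $0<\theta<1$, put $\theta_i=\theta$ for buyers and $\theta_i=1-\theta$ for sellers. Exclude the finitely many $\theta$ for which some $r_{ie}=\theta_i$. Let

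$$R_i=\{e\in E_i:r_{ie}>\theta_i\},\qquad X=E\setminus\bigcup_iR_i,\qquad B_i=X_i\cup R_i.$$

The sets $R_i$ are disjoint by (7). Add $\theta_i$ times (8) to $1-\theta_i$ times (9), both at the menu $B_i$:

$$(10)\qquad x(B_i)-(1-\theta_i)\,x(E_i)+\sum_{e\in C_i(B_i)}(r_{ie}-\theta_i)\le0.$$

Among the subsets of $B_i$, the set $X_i$ uniquely minimizes the sum of the terms $r_{ie}-\theta_i$. Hence (10) remains true when $C_i(B_i)$ is replaced by $X_i$, and it becomes strict if these sets differ.

Make this replacement and sum over $i$. A contract $e\in X$ with parties $i,j$ contributes $2x_e-x_e+r_{ie}+r_{je}-1=0$. A contract outside $X$ lies in exactly one $B_i$ and contributes $x_e-x_e=0$. So no inequality is strict, and $C_i(B_i)=X_i$ for every $i$.

The labeling is therefore stable. For uniform $\theta$, agent $i$ refuses $e$ with probability $r_{ie}$, so the mean of the labelings is $(x,r)$. The last assertion follows from Lemma 11. □

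COROLLARY 14. *With oracles for these choice functions,* (7)–(9) *can be separated in polynomial time. In polynomial time one can find a stable set of minimum rational linear cost, and decide whether a rational vector $x$ is the mean of a lottery over stable sets. If it is, one can construct such a lottery on at most $2|E|+1$ sets.*

PROOF. Check (7), and then check (8) and (9) at the menus $B_i$ of the last proof. At most $2|E|+1$ values of $\theta$ are needed. If no violation occurs, that proof expresses $(x,r)$ as a mixture of stable labelings, so all constraints hold. Optimization, and feasibility with $x$ fixed, follow from the polynomial equivalence of separation and optimization for rational polyhedra (Grötschel, Lovász and Schrijver (1988)). □

**6. Labor markets and the assignment game.** Call the buyers *firms* and the sellers *workers*, and suppose that each worker signs at most one contract. The prices of unsigned contracts can then be eliminated.

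First suppose there is no money. Each worker ranks her contracts strictly, the unacceptable ones having been deleted. Let $T(e)$ be the set of contracts that the worker of $e$ prefers to $e$.

COROLLARY 15. *Let the firms have substitutable, size-monotone choice functions. The convex hull of the stable sets consists of the vectors $x\ge0$ such that $x(E_w)\le1$ for each worker $w$ and, for each firm $f$ and each $B\subseteq E_f$, with $C=C_f(B)$,*

$$(11)\qquad\sum_{e\in C}x(T(e))\ge x(B\setminus C),$$

$$(12)\qquad\sum_{e\in C}x(T(e))+x(C)+x(E_f\setminus B)\ge|C|.$$

PROOF. For a contract $e$ between $w$ and $f$, put $r_{we}=x(T(e))$ and $r_{fe}=1-x_e-r_{we}$. The bound $x(E_w)\le1$ gives (7). A worker's constraints (8) and (9) hold because $T(e)$ is disjoint from any menu whose best member is $e$. A firm's constraints become (11) and (12). Theorem 13 now places $x$ in the convex hull.

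Conversely, if $x$ is stable, this choice of $r$ is one of the labelings in the proof of Lemma 11. Lemma 12 then gives (11) and (12). □

For responsive firms, (12) includes the comb inequalities of Baïou and Balinski. In the marriage model, let $B$ consist of $e$ and all contracts that $f$ likes less. Then (12) is the stability constraint (7) of RRV.

Now suppose there is money. A worker obtains $u_e(t)$ from contract $e$ at wage $t$, and $0$ from unemployment. Each $u_e$ is an increasing homeomorphism of $\mathbb R$. A *competitive outcome* consists of the signed contracts of an equilibrium and their wages.

The unknowns are nonnegative measures $x_e$ on $\mathbb R$, where $x_e(I)$ is the probability that $e$ is signed at a wage in $I$. Call $x$ *feasible for workers* if each worker's measures have total mass at most one and each $x_e$ is concentrated on $\{u_e\ge0\}$. It then determines the distribution of each worker's utility $U_w$, as an affine function of $x$. Let $w(e)$ and $f(e)$ be the parties to $e$.

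COROLLARY 16. *Let the firms satisfy* (M). *Then $x$ comes from a lottery over competitive outcomes if and only if it is feasible for workers and, for every firm $f$, wages $t$ and $C\in D_f(t)$,*

$$(13)\qquad\sum_{e\in E_f}x_e\bigl((t_e,\infty)\bigr)\le\sum_{e\in C}\Pr[U_{w(e)}>u_e(t_e)],$$

$$(14)\qquad\sum_{e\in E_f}x_e\bigl((-\infty,t_e)\bigr)\ge\sum_{e\in C}\Pr[U_{w(e)}<u_e(t_e)].$$

PROOF. Let worker $w$ draw her contract and wage according to $x$, and price each of her contracts at $p_e=u_e^{-1}(U_w)$. She demands what she has drawn. The resulting distributions $\rho_e$ thus satisfy the workers' constraints in (LS). The firms' constraints are (13) and (14), so Theorem 8 gives sufficiency.

Conversely, in any equilibrium the price of an unsigned contract can be raised to $u_e^{-1}(U_{w(e)})$. Every agent's bundle stays optimal. Theorem 8, applied to these prices, gives necessity. □

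Finally, let each firm also sign at most one contract. It obtains a continuous, strictly decreasing utility $v_e(t)$, or $0$ if unmatched. Feasibility for firms and their utilities $V_f$ are defined as for workers.

COROLLARY 17. *In this one-to-one market, $x$ comes from a lottery over competitive outcomes if and only if it is feasible for both sides and, for every contract $e$ and wage $t$,*

$$(15)\qquad\Pr[U_{w(e)}\ge u_e(t)]+\Pr[V_{f(e)}>v_e(t)]\ge1,$$

$$(16)\qquad\Pr[U_{w(e)}>u_e(t)]+\Pr[V_{f(e)}\ge v_e(t)]\ge1.$$

PROOF. In equilibrium, $U_{w(e)}<u_e(t)$ implies $p_e<t$, and hence $V_{f(e)}>v_e(t)$. This gives (15), and (16) is symmetric.

Conversely, let $c\ge0$ be the best utility available to $f$ at wages $t$. The left side of (13) is at most $\Pr[V_f<c]$, and the left side of (14) is at least $\Pr[V_f>c]$. If $C=\{e\}$, then $c=v_e(t_e)$, so (16) gives (13) and (15) gives (14). If $C$ is empty, then $c=0$ and both follow from feasibility. □

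With fixed terms and strict preferences, (15) is again the stability constraint of the marriage model. In the assignment game, $u_e(t)=t$ and $v_e(t)=\alpha_e-t$. Integrating (15) over $0\le t\le\alpha_e$ gives

$$\mathbb E\,U_{w(e)}+\mathbb E\,V_{f(e)}\ge\alpha_e,$$

which is the core constraint of Shapley and Shubik. The cardinal constraint is thus an integral of ordinal ones.

**7. Existence.** RRV raised the question of proving existence by linear methods. Existence itself is known in the standard models (Fleiner (2003), Fleiner et al. (2019)). The following proof, including the results it uses, needs neither a fixed point theorem nor deferred acceptance.

THEOREM 18. (a) *Let all agents be regular, with $P_e=\mathbb R$. Suppose that throughout some box $\prod_e[l_e,u_e]$ with $l_e<u_e$, no bundle demanded by the buyer of $e$ contains $e$ when $p_e=u_e$, and none demanded by its seller contains $e$ when $p_e=l_e$. Then* (LS) *is feasible and an equilibrium exists.*

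(b) *In a two-sided market with substitutable, size-monotone choice functions,* (7)–(9) *is feasible and a stable set exists.*

PROOF. (a) Let $K$ consist of a price vector in the box together with a demanded bundle $x^i$ for each agent. Let $\zeta_e=x^i_e-x^j_e$, where $i$ is the buyer of $e$ and $j$ is the seller. Apply Lemma 2. The boundary assumption gives $a_e\le0$ and $b_e\le0$, so both vanish. Hence $(p_e,x_e^i)$ and $(p_e,x_e^j)$ have the same distribution. The local lotteries are compatible, and Corollary 9 applies.

(b) Use the box $[-2,2]^E$, and close the demand graphs by letting an agent treat a contract at her threshold price as either available or unavailable. The argument in (a) again gives compatible local lotteries, since that step uses only closed graphs and the boundary assumption.

Let each agent label an unchosen contract as refused by the buyer if $p_e\le0$, and by the seller otherwise. The contracts labeled as refused by her were all on her menu, so consistency gives (6) for her. The two parties give each label the same probability. By Lemma 12 these probabilities satisfy (7)–(9), and Theorem 13 applies. □

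**8. Necessity of the assumptions.** Without money, we may regard a local lottery as a distribution over labelings of $E_i$ that satisfy (6) for agent $i$. Compatibility means that the two parties to a contract give each of its three labels the same probability. Compatible local lotteries satisfy every linear inequality in $(x,r)$ that is valid for a single agent. The next theorem therefore shows that no system of such inequalities describes stability on a larger class of consistent choice functions.

THEOREM 19. *Let $C$ be a consistent choice function that is not both substitutable and size monotone. There is a market with at most two buyers, each using a copy of $C$, and with strictly ranking sellers who sign at most one contract, that has the following property. Some compatible local lotteries sign a contract with probability $\tfrac12$, although no stable labeling signs it.*

PROOF. In each case we find a menu $A$ and a contract $e\notin A$. Contracts outside $A+e$ go to sellers who refuse them. Any other contract not mentioned below has its own seller, who accepts it. Each buyer's local lottery uses the menus $A$ and $A+e$ with equal probability. A seller with one contract copies the buyer's label probabilities.

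Suppose first that $C$ is not substitutable. Adding contracts one at a time, we find $A$, $e$ and $f\in A$ with $f\notin C(A)$ and $f\in C(A+e)$. Consistency gives $e\in C(A+e)$.

Give $e$ and $f$ to one seller, who prefers $f$. With probability $\tfrac12$ she signs $f$ and refuses $e$. Otherwise she signs $e$, and $f$ is refused by the buyer. These lotteries are compatible. In any stable labeling, however, the buyer's menu is $A$ or $A+e$. So signing $f$ entails signing $e$, which the seller cannot do.

Suppose next that $C$ is substitutable but not size monotone. There are $A$ and $e$ with $|C(A+e)|<|C(A)|$. Again $e\in C(A+e)$, so there are distinct $f,g\in C(A)\setminus C(A+e)$. Take two copies of the buyer, and three sellers with the rankings

$$f_1\succ e_2,\qquad f_2\succ e_1,\qquad g_1\succ g_2.$$

The first two sellers use the lottery described above. The third signs either contract with probability $\tfrac12$, the other being refused by its buyer. These lotteries are compatible.

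Suppose a stable labeling signs $g_2$. No seller refuses her first choice, so each buyer's menu is her copy of $A$ or of $A+e$. Since $g_1$ is unsigned, the first buyer has the larger menu and signs $e_1$. Then $f_2$ is unsigned, so the second buyer also has the larger menu. She therefore refuses $g_2$, a contradiction. □

**9. Conclusions.** The linear structure that RRV studied in the marriage model is present in every market of regular agents. It appears once prices are replaced by their distributions, and it requires neither transferable utility nor one-to-one matching. In particular, (1) and (2) are all the restrictions that equilibrium places on data recorded contract by contract, however the equilibrium is selected.

Two limits should be noted. With money the system is infinite, and we claim no bound on the time needed to solve it. Without money, Theorem 13 assumes single-valued choice and does not cover weak stability with ties.
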